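# A Short Proof of the Overpayment Theorem for Principal-Aligned Prediction Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who can influence an event may profit from steering it against the interests of the principal who pays her. Shi, Conitzer and Guo characterized the proper scoring rules that remove this temptation. Their overpayment theorem states that a truthful, voluntary, principal-aligned one-round mechanism giving each of $n$ agents an incentive $c$ needs a subsidy of $cn$. We give short elementary proofs of both results, for finitely many outcomes and a principal who is not indifferent among them.

The overpayment theorem needs a correction. We prove the bound $cn$ under any one of three conditions: agents report sequentially, payments are bounded below, or reports may lie on the boundary of the simplex. Without such a condition the bound is false, and we determine the best constant for every pattern of dependence among the agents.

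## 1 Introduction

Consider an engineer who has bet that her team will miss a deadline. She now has a reason to work slowly. An employer who wants her forecast would like to pay for it in a way that never rewards such behavior. Shi, Conitzer and Guo [9, 10] call these payment schemes *principal-aligned*, and they give two main results about them.

- **Characterization** ([9, Theorem 2]). A proper scoring rule is aligned exactly when a truthful agent's expected payment is a non-decreasing convex function of the principal's expected utility.
- **Overpayment** ([9, Theorem 3]). A truthful, voluntary, aligned one-round mechanism that offers each of $n$ agents an incentive $c$ requires subsidy $cn$.

Both results assume that the principal is not indifferent among all outcomes, as we do throughout.

The original proofs work with the convex cost function of the rule. They use the representation of proper rules by subgradients, a continuity argument about level sets, an extension of the cost function to the boundary, and a limiting estimate on subgradients along an edge of the simplex. We ask whether any of this is needed.

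It is not, if one looks at the payments for a single fixed report. Perturbing the true distribution shows that these payments are a non-decreasing affine function of the principal's utility. The characterization follows at once. One chain of inequalities then shows that each agent can earn arbitrarily close to $c$, or more, in the principal's best outcome.

The remaining step is to make all agents earn this amount together, and here the statement in [9] must be amended. That model excludes reports on the boundary, allows payments with no uniform bound, and allows simultaneous reports. When all three features are present, the theorem is false for every $n\ge 2$. We prove the full bound $cn$ when agents are sequential, when payments are bounded below, or when boundary reports are admitted. In the unrestricted model we prove the best possible bound.

Section 2 discusses earlier work. Section 3 proves the characterization, and Section 4 proves the overpayment theorem. Section 5 gives the counterexample. No proof relies on an outside result.

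## 2 Review of Related Works

The model and the two results above come from Shi's thesis [9], whose numbering we use, and the conference paper [10]. We know of no other proof of the overpayment theorem. The view of a proper rule's cost function as an upper envelope of affine functions is classical; see Savage [8] and Gneiting and Raftery [3]. The multi-agent model covers sequential mechanisms such as Hanson's market scoring rules [4], and simultaneous ones such as the wagering mechanisms of Lambert et al. [5].

The closest later work is that of Oesterheld and Conitzer [7]. Their expert recommends an action as well as making a forecast, and they show that proper rules amount to giving or selling her shares in the principal's project. Our Lemma 1 has the same form, and we do not claim the form as new: it also follows from the characterization in [9]. The simplification comes from proving it first and directly. To do so we compare an outcome with mixtures of the best and worst outcomes, a standard device of expected utility theory. Linear payments also align incentives in Carroll's work on robust contracts [2].

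Our counterexample uses a threshold rule of the V-shaped kind studied by Li, Hartline, Shan and Wu [6]. The threshold is set by the highest rival report, as in Vickrey's auction [11]. Braverman and Oshri [1] have combined scoring rules with auctions for a different purpose.

## 3 Principal-Aligned Proper Scoring Rules

### 3.1 Review of Proper Scoring Rules

The outcomes are $1,\dots,m$. Write $\Delta$ for the set of distributions on them, $\mathbb P$ for those with all coordinates positive, and $O_i$ for the point mass at $i$. As in [9], reports and true distributions lie in $\mathbb P$ unless we say otherwise.

**Definition 1.** A *scoring rule* pays a real amount $S(r,i)$ for report $r$ and outcome $i$. Its expected payment under $p$ is $\tilde S(r,p)=\sum_i p_iS(r,i)$, and its *cost function* is $G(p)=\tilde S(p,p)$. The rule is *proper* if $\tilde S(r,p)\le G(p)$ for all $r$ and $p$.

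A *subgradient* of $G$ is a map $G^*:\mathbb P\to\mathbb R^m$ with $G(p)\ge G(r)+G^*(r)\cdot(p-r)$ for all $p,r$.

### 3.2 Characterization of Principal-Aligned Rules

Let $u_i$ be the principal's utility for outcome $i$.

**Definition 2.** A proper rule is *aligned with $u$* if $u\cdot p>u\cdot q$ implies $G(p)\ge G(q)$. It is *strictly aligned* if $u\cdot p>u\cdot q$ implies $G(p)>G(q)$.

We assume that $u$ is *non-uniform*, meaning that its coordinates are not all equal. After relabeling the outcomes and applying a positive affine change of utility, we may take
$$0=u_1\le u_i\le u_m=1\qquad\text{for all } i .$$
Then $u\cdot p$ ranges over exactly $(0,1)$ as $p$ ranges over $\mathbb P$.

**Lemma 1.** *If $S$ is proper and aligned with $u$, then for each $r\in\mathbb P$ there are numbers $a(r)$ and $b(r)\ge0$ such that*
$$S(r,i)=a(r)+b(r)\,u_i\qquad\text{for all } i .$$
*In particular, $S(r,1)\le S(r,i)\le S(r,m)$.*

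*Proof.* Fix $r$ and let $s_i=S(r,i)$. Suppose the coordinates of $v$ sum to zero and $u\cdot v<0$. For small $\delta>0$ we have $r+\delta v\in\mathbb P$, so properness and alignment give
$$s\cdot(r+\delta v)\le G(r+\delta v)\le G(r)=s\cdot r .$$
Hence $s\cdot v\le0$.

Put $a=s_1$ and $b=s_m-s_1$. Taking $v=O_1-O_m$ gives $b\ge0$. For real $t$, taking $v=\pm\big(O_i-(1-t)O_1-tO_m\big)$ gives $s_i\le a+bt$ when $t>u_i$, and $s_i\ge a+bt$ when $t<u_i$. Let $t\to u_i$. ∎

**Theorem 1 (Characterization).** *Let $u$ be non-uniform. A scoring rule $S$ on $\mathbb P$ is proper and aligned with $u$ if and only if*
$$S(r,i)=G(r)+G^*(r)\cdot(O_i-r),\tag{1}$$
*where $G(p)=g(u\cdot p)$ for a non-decreasing convex function $g$, and $G^*$ is a subgradient of $G$. In that case $G$ is the cost function of $S$, and $S$ is strictly aligned if and only if $g$ is strictly increasing.*

*Proof.* Let $S$ be proper and aligned. Properness and Lemma 1 give $G(p)=g(u\cdot p)$, where
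$$g(t)=\max_{r\in\mathbb P}\,\big(a(r)+b(r)t\big),\qquad 0<t<1 .$$
A maximum of non-decreasing affine functions is non-decreasing and convex. With $G^*(r)=b(r)u$, Lemma 1 gives (1), and properness is the subgradient inequality.

Conversely, (1) gives $\tilde S(r,p)=G(r)+G^*(r)\cdot(p-r)\le G(p)$, with equality at $r=p$. So $S$ is proper with cost function $g(u\cdot p)$. For such a cost function, alignment and strict alignment say precisely that $g$ is non-decreasing and strictly increasing, respectively. ∎

## 4 Principal-Aligned Prediction Mechanisms

### 4.1 One-round Prediction Mechanisms

Definitions 3–5 restate the model of [9].

**Definition 3.** In a *one-round mechanism*, each agent $j\in\{1,\dots,n\}$ submits one report $r^j$. Her payment depends on $r^j$, on the outcome, and on the reports of a set $E_j$ of other agents, namely those whom she cannot influence. Fixing the other agents' reports leaves her with a scoring rule, called her *corresponding rule*.

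The mechanism is *feasible* if every corresponding rule is proper and has $G\ge0$. These two conditions express truthfulness and voluntary participation. The mechanism is *aligned with $u$* if every corresponding rule is.

**Definition 4.** A proper rule *provides incentive* $c>0$ if for every report $r$ there is a distribution $p$ with $G(p)-\tilde S(r,p)\ge c$. A mechanism *guarantees incentive $c$* if every corresponding rule provides it.

**Definition 5.** A mechanism *requires subsidy $M$* if the supremum of the total expected payment, over all report profiles and true distributions, is at least $M$.

We need two further terms. A *chain* is a list of distinct agents in which no agent $j$ is followed, at any later position, by a member of $E_j$. Let $\kappa$ be the greatest length of a chain. The mechanism is *sequential* if $\kappa=n$, as happens when agents report in turn and each payment involves only the agent's own report and earlier ones. If each $E_j$ contains all the other agents, then $\kappa=1$.

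The *closed model* is obtained by letting reports and true distributions range over $\Delta$ in Definitions 1–5.

### 4.2 Minimum Subsidy

**Lemma 2.** *Suppose $S$ is proper, is aligned with a non-uniform $u$, has $G\ge0$, and provides incentive $c$. Then*
$$H:=\sup_{r\in\mathbb P}S(r,m)\ge c .$$
*This also holds in the closed model.*

*Proof.* We may assume $H<\infty$. By Lemma 1, every payment for a report in $\mathbb P$ is at most $H$, so $G\le H$. (In the closed model this extends to a boundary point $p$, by letting $q\in\mathbb P$ tend to $p$ in $\tilde S(p,q)\le G(q)\le H$.)

Fix $r\in\mathbb P$ and take $p$ as in Definition 4. Then $c\le G(p)-\tilde S(r,p)\le H-S(r,1)$. Therefore
$$0\le G(r)\le r_1S(r,1)+(1-r_1)H\le H-r_1c .$$
Let $r_1\to1$. ∎

**Theorem 2 (Overpayment).** *Let $u$ be non-uniform, and consider a feasible one-round mechanism for $n$ agents that is aligned with $u$ and guarantees incentive $c$.*

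*(a) It requires subsidy $c\kappa$. In particular, if it is sequential, it requires subsidy $cn$.*

*(b) If all its payments are at least $-L$ for some constant $L\ge 0$, it requires subsidy $cn$.*

*(c) In the closed model, it requires subsidy $cn$.*

*Proof.* Once the reports are fixed, we may let the true distribution tend to $O_m$. So it suffices to find reports that make the total payment in outcome $m$ large. By Lemma 1, every corresponding rule satisfies $S(r,m)\ge G(r)\ge0$ for $r\in\mathbb P$.

(a) Take a longest chain, and fix arbitrary reports in $\mathbb P$ for the agents outside it. In outcome $m$ these agents receive non-negative payments. Now go through the chain in order. Each agent's rule is determined by the reports already fixed, so Lemma 2 gives her a report paying at least $c-\epsilon$ in outcome $m$. The total is at least $\kappa(c-\epsilon)$. Let $\epsilon\to0$.

(b) Let everyone report the same $r\in\mathbb P$, and let $S$ be any agent's corresponding rule. For every $q\in\mathbb P$,
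$$S(r,m)\ge G(r)\ge\tilde S(q,r)\ge r_mS(q,m)-(1-r_m)L .$$
By Lemma 2, each agent receives at least $r_mc-(1-r_m)L$ in outcome $m$. This bound does not involve $S$. Let $r_m\to1$.

(c) Let everyone report $O_m$. By properness and Lemma 2, each agent receives $S(O_m,m)\ge\sup_{q\in\mathbb P} S(q,m)\ge c$ in outcome $m$. ∎

## 5 Extension: Simultaneous Reports and Unbounded Losses

Theorem 3 of [9] asserts the bound $cn$ for reports in $\mathbb P$, with no condition on the sets $E_j$ or on the size of payments. Simultaneous reports are explicitly allowed there (footnote 13). Its proof sends all reports toward $O_m$ and appeals to the continuity of an agent's cost function. But that function can change as the other reports move. The next result shows that the difficulty is real and that the constant in Theorem 2(a) is best possible.

**Theorem 3.** *Let $u$ be non-uniform, let the sets $E_j$ be arbitrary, and let $C>c>0$. There is a feasible one-round mechanism with reports in $\mathbb P$ that is aligned with $u$, guarantees incentive $c$, and never pays more than $C\kappa$ in total.*

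*Proof.* Put $t_j=u\cdot r^j$ and
$$\theta_j=\max\big(\{1/2\}\cup\{t_k:k\in E_j\}\big)\in[1/2,1).$$
Call agent $j$ *active* if $t_j>\theta_j$. In outcome $i$, pay an active agent
$$C\,\frac{u_i-\theta_j}{1-\theta_j},$$
and pay an inactive agent nothing.

Agent $j$ cannot affect $\theta_j$. Her report only chooses between the expected payments $0$ and $C(u\cdot p-\theta_j)/(1-\theta_j)$, and a truthful report chooses the larger. So her rule is proper, with cost function
$$G(p)=C\,\frac{\max(0,\;u\cdot p-\theta_j)}{1-\theta_j}.$$
This is non-negative and non-decreasing in $u\cdot p$, so the mechanism is feasible and aligned.

For an inactive report $r$, the gap $G(p)-\tilde S(r,p)$ tends to $C$ as $p\to O_m$. For an active report, it tends to $C\theta_j/(1-\theta_j)\ge C$ as $p\to O_1$. Since $C>c$, the rule provides incentive $c$.

Finally, list the active agents in non-decreasing order of $t_j$. If $j$ is active and $k\in E_j$, then $t_k<t_j$, so the list is a chain. Thus at most $\kappa$ agents are active, and each receives at most $C$. ∎

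With simultaneous reports we have $\kappa=1$. Taking $C=3c/2$ then gives a mechanism that satisfies every hypothesis of [9, Theorem 3] and never pays more than $3c/2$. This is less than $cn$ for every $n\ge2$.

## 6 Discussion

Both main results of [9] come from Lemma 1: under an aligned rule, each report in $\mathbb P$ earns a fixed transfer plus a non-negative share of the principal's utility. Theorem 1 is the original characterization in full. The unrestricted overpayment statement is false, and Theorems 2(a) and 3 replace it with an exact one: for reports in $\mathbb P$ and given sets $E_j$, the infimum of the worst-case subsidy is $c\kappa$. We have not treated the further extensions in [9] to uncertain utilities and restricted actions.

The practical lesson of [9] stands. The mechanism of Theorem 3 escapes the linear cost only by exposing agents to losses that grow without bound as their rivals' reports approach certainty. By Theorem 2(b), any cap on losses restores the bound $cn$.
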